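# Spectrum Discovery beyond Majority Voting: Minimax Error Rates from Pairwise Correlation Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cloud that maps spectrum availability from smartphone reports often knows one thing about the busy/idle field: the probability $f(d)$ that two locations at distance $d$ share the same state. We determine how accurate a map this knowledge guarantees. Let $M$ phones at known, uniformly random positions in a square each sense on average $K$ of $N$ channels, with independent errors of probability $(1-\theta)/2$, and put $m=MK\theta^2/N$. Over all binary fields with a given exponential correlation, the minimax fraction of wrongly mapped area is $\Theta(m^{-3/5})$. Every weighted vote, including majority voting and indicator kriging, has worst-case error $\Omega((m\log m)^{-1/2})$ when $\theta$ is bounded away from 1. If the cloud chooses who senses what, at the same average load, the minimax error becomes $\Theta(m^{-1}+(M\theta^2)^{-3/5})$. More generally, suppose $1-f(d)$ has a smooth expansion $a_1d-a_2d^{1+\kappa}+\cdots$ with $a_1,a_2>0$ and $0<\kappa\le2$, and is prescribed up to a sufficiently small distance. Then the exponent under random sensing is $(2+\kappa)/(4+\kappa)$. No regularity of the boundary between busy and idle regions is assumed. We derive it from $f$ through a sharp geometric inequality on three collinear points.

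## I. INTRODUCTION

Dynamic spectrum sharing depends on knowing which channels are idle where, and smartphones form a dense sensor network for finding out. Lin, Zhang and Ying [1] proposed a Waze-like service in which each phone senses a few channels and uploads one bit per channel together with its position. The cloud fills in the missing entries of the phone-by-channel matrix by a vote among nearby phones. The spatial model is pairwise: two points at distance $d$ see the same state with probability $f(d)$.

That work leaves two questions. (1) *Attainable accuracy*: what error can be guaranteed from $f$, and does voting attain it? (2) *Accuracy versus coverage*: a phone that senses more channels senses each one less reliably, and the numerical results of [1] show performance rising and then falling. Is the fall unavoidable?

The first question is not special to spectrum. For real-valued fields and squared error it has a classical answer: linear prediction, or kriging, is minimax given the covariance, because the field may be Gaussian. Practice carries this answer over to binary fields by thresholding a linear predictor [2]. Nonparametric theory offers an error of about $m^{-1/2}$ from $m$ reports in the plane, since the slope of $f$ at zero gives the mean boundary length [3]–[5]. Faster rates are known when the boundary is assumed to be smooth [6], [7].

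We show that such smoothness is already encoded in $f$. Write $g=1-f$. For a binary field $X$ and points $y,z,y'$,

$$2P\big(X(y)=X(y')\ne X(z)\big)=g(|y-z|)+g(|z-y'|)-g(|y-y'|).\tag{1}$$

When $z$ lies on the segment from $y$ to $y'$, the linear term of $g$ cancels. So states rarely alternate along short segments, and this forces the boundary to be nearly straight in most small windows. The link between the triangle inequality and half-spaces comes from metric geometry [8], [9]. We prove a Euclidean version with the optimal exponent and show that it determines the statistical rate.

The paper has four main results.

- *Flatness from three points*: If both states occupy a fixed fraction of a ball, the distance from the field to the nearest half-space is at most a constant times the square root of the probability of alternation.
- *Optimal data fusion*: Fitting one half-plane per window has error $O(m^{-3/5})$ for every planar field with the correlation of [1] or with exponential correlation. No rule does better in the worst case. Weighted voting on noisy reports is worse by a power of $m$. The lower bounds match exponential correlation at all distances and the correlation of [1] at short distances. We also treat other correlations and higher dimensions.
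- *Cloud-directed sensing*: In the same planar settings, letting the cloud choose the sensing phones improves the minimax error to $\Theta(1/m)$, down to a floor set by the number of phones.
- *The tradeoff in $K$*: Under random sensing and the detector model of [1], the minimax error falls until $K$ reaches an explicit level. Beyond that level it changes by at most a constant factor.

Section II gives the model. Section III treats data fusion under random sensing, and Section IV treats the use of the sensing budget. Earlier work is discussed in Section V, and Section VI concludes. All proofs of the propositions are in the Appendix.

## II. SYSTEM MODEL

We scale the area to $\Omega=[0,1]^p$ with $p\ge2$; the setting of [1] is $p=2$. There are $N$ channels and $M$ phones. The positions $x_1,\dots,x_M$ are independent, uniform on $\Omega$, independent of the channel states, and known to the cloud.

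### A. Smartphone Sensing Model

A phone senses a given channel at most once. Its report is wrong with probability $P_m=P_f=(1-\theta)/2$, where $0<\theta\le1$, independently of everything else. We consider two modes.

- *Random sensing*: as in [1], each phone senses each channel independently with probability $K/N$.
- *Directed sensing*: the cloud requests reports sequentially, using the positions and earlier reports. The expected number of reports per channel must be at most $MK/N$.

The effective number of reports per channel is

$$m=MK\theta^2/N,$$

and we assume $m\ge2$.

### B. Matrix and Field Representation

The state of a channel is a jointly measurable random field $X:\Omega\to\{-1,+1\}$. Its column in the channel state matrix is $(X(x_u))_u$, and $Y_u\in\{\pm1\}$ denotes the report of phone $u$. The cloud outputs a map $\hat X$, whose error is

$$P_e=P\big(\hat X(x_0)\ne X(x_0)\big)$$

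for an independent uniform point $x_0$. This is the expected fraction of wrongly mapped area. It is also the error probability on an unsensed entry of one additional phone.

It suffices to study one channel. Our methods treat channels separately. Our lower bounds extend to independent channels, because the other channels then act as private randomness.

### C. Spatial Correlation Model

Let $\mathcal F=\mathcal F(f,r_0)$ be the class of all fields with $P(X(x)=1)=1/2$ and

$$P(X(x)=X(y))=f(|x-y|)\quad\text{whenever }|x-y|\le r_0 .$$

We say that $f$ has *order* $\kappa\in(0,2]$ if

$$g(d)=1-f(d)=a_1d-a_2d^{1+\kappa}+e(d),\qquad a_1,a_2>0,$$

where $e$ is $C^3$ for small $d>0$ and $e^{(j)}(d)=o(d^{1+\kappa-j})$ as $d\to0$, for $0\le j\le3$. We assume throughout that $f$ has order $\kappa$, and put

$$s=1+\kappa/2 .$$

The model of [1], $f(d)=2^{-d/d_0}$ for $d<d_0$, has order 1. So does exponential correlation. The spherical model has order 2.

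The upper bounds hold for every $r_0>0$. The lower bounds require one of two conditions.

- **(A)** $p\in\{2,3\}$ and $r_0\le r_f$, where $r_f>0$ is a length determined by $f$ alone (Lemma 1). If the area has diameter at most $r_f$, all distances in it can be prescribed.
- **(B)** $f(d)=\frac12(1+e^{-d/d_0})$, with any $d_0>0$, any $p\ge2$ and any $r_0\le\infty$.

Positive constants $c,C$, and those implied by $\asymp$, depend only on $p$, $f$ and $r_0$ unless stated otherwise. We set $\operatorname{sign}0=1$.

## III. SPECTRUM DISCOVERY UNDER RANDOM SENSING

We first bound the performance of voting. We then extract flatness from $f$ and use it to build an optimal method.

### A. Weighted Voting Methods

A *weighted vote* predicts

$$\hat X(x_0)=\operatorname{sign}\Big(w_0+\sum_u w_uY_u\Big).$$

The sum runs over the phones that sensed the channel. The real weights may depend on $x_0$, the positions, the sensing pattern and the law of the field, but not on the reports. Majority voting among neighbors [1] and thresholded indicator kriging [2] have this form.

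**Proposition 1.** *Assume (A) or (B), and $\theta\le\theta_0<1$. There is a field in $\mathcal F$ on which every weighted vote has*

$$P_e\ge c\,(m\log m)^{-s/(2s+p-2)},$$

*where $c$ also depends on $\theta_0$. In the plane the exponent is $1/2$ for every $\kappa$.*

Near a boundary, the votes from the two sides almost cancel while their noise adds up. Fixed weights cannot concentrate along a boundary whose direction is unknown.

### B. Flatness from Three Points

A *half-space* is a function $H=\operatorname{sign}\ell$ with $\ell$ affine; the constants $\pm1$ are included. For a convex body $W$ and a measurable $X:W\to\{\pm1\}$, define:

- $v(W)$, the fraction of $W$ occupied by the minority state;
- $\beta(W)$, the smallest fraction of $W$ on which $X$ differs from a half-space;
- $\tau(W)$, the probability that $X(y)=X(y')\ne X((1-\lambda)y+\lambda y')$, for independent uniform $y,y'\in W$ and $\lambda\in[0,1]$.

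For a ball $B$, let $B'$ be the concentric ball with $3/4$ of its radius.

**Proposition 2.** *For every sufficiently small $v_0>0$ there is $C=C(p,v_0)$ such that, for every ball $B$ and every measurable $X$:*

- *(a) if $v(B)\le v_0$, the minority state occupies volume at most $C\tau(B)|B|$ in $B'$;*
- *(b) if $v(B)>v_0$, then $\beta(B)\le C\sqrt{\tau(B)}$.*

The square root is optimal. For a parabolic boundary of small curvature $\epsilon$ through the center of the unit disk, $\beta\asymp\epsilon$. Both ends of an alternating triple must lie within $O(\epsilon)$ of the boundary, so $\tau=O(\epsilon^2)$.

Now let $X\in\mathcal F$ and let $W\subset\Omega$ have diameter $O(t)$. The inequality $v\le2v(1-v)$ and identity (1) give

$$\mathbb E\,v(W)\le Ct,\qquad \mathbb E\,\tau(W)\le Ct^{1+\kappa}.\tag{2}$$

By Cauchy–Schwarz,

$$\mathbb E\big[\mathbf 1(v>v_0)\sqrt\tau\,\big]\le Ct^{s}.\tag{3}$$

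On average, therefore, half-spaces approximate the field as well as they approximate a boundary of smoothness $s$.

From now on we fix $v_0$ so small that Proposition 2 holds and every cap of $B$ that meets $B'$ has volume greater than $4v_0|B|$.

### C. Boundary-Fitting Data Fusion Method

For $k\ge1$, let $\mathcal H_k$ consist of the two constants and the functions $\operatorname{sign}(\omega\cdot x-b)$ on the unit ball. Here $\omega$ ranges over a maximal $1/k$-separated set of unit vectors, and $b\in[-1,1]\cap k^{-1}\mathbb Z$. Thus $|\mathcal H_k|\le Ck^p$.

Divide $\Omega$ into cubic cells of side $t=1/\lceil m^{1/(s+p-1)}\rceil$. The *window* of a cell is the concentric ball of radius $\sqrt p\,t$. An *edge cell* is one whose window is not contained in $\Omega$. For each cell, the cloud does the following.

- (i) *Window Selection*: collect the reports from the window $B$, put $k=m|B|$, and rescale $B$ to the unit ball.
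- (ii) *Boundary Fitting*: choose $\hat H\in\mathcal H_k$ maximizing $\sum_uY_uH(x_u)$, and output $\hat H$ on the cell. On an edge cell, output instead the majority of the reports from the cell.

The method needs only $\kappa$ and $m$, and runs in polynomial time for fixed $p$.

**Proposition 3.**

- *(a) For every field in $\mathcal F$, boundary fitting has $P_e\le C\,m^{-s/(s+p-1)}$.*
- *(b) Under (A) or (B), there is a field in $\mathcal F$ on which every fusion rule has $P_e\ge c\,m^{-s/(s+p-1)}$. Under (B), one stationary isotropic field serves for all $m$.*

Part (a) uses only (2), so it needs neither stationarity nor any assumption on higher-order statistics. The exponent balances the approximation error $t^s$ against the estimation error $t/k$. Part (b) holds even if the cloud knows the full law of the field.

### D. Performance Comparison

Table I collects the planar results, including the one in the next section. For exponential correlation, error $\epsilon$ requires $m\asymp\epsilon^{-5/3}$ under boundary fitting. Voting on noisy reports requires at least order $\epsilon^{-2}/\log(1/\epsilon)$.

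TABLE I. WORST-CASE ERROR IN THE PLANE UNDER (A) OR (B)

| | $\kappa=1$ | general $\kappa$ |
|---|---|---|
| weighted voting, $\theta\le\theta_0<1$ | $\Omega((m\log m)^{-1/2})$ | $\Omega((m\log m)^{-1/2})$ |
| best rule, random sensing | $\Theta(m^{-3/5})$ | $\Theta(m^{-\frac{2+\kappa}{4+\kappa}})$ |
| best rule, directed sensing | $\Theta(m^{-1}+(M\theta^2)^{-3/5})$ | $\Theta(m^{-\frac{1+\kappa}2}+(M\theta^2)^{-\frac{2+\kappa}{4+\kappa}})$ for $\kappa\le1$ |

## IV. USE OF THE SENSING BUDGET

In this section $p=2$. We ask first where the budget should be spent, and then over how many channels.

### A. Cloud-Directed Sensing

Assume $\kappa\le1$ and put

$$\epsilon=m^{-(1+\kappa)/2}+(M\theta^2)^{-s/(s+1)},\qquad \delta=C_0\epsilon,\qquad t_j=2^{-j},$$

where $C_0$ is a large constant. If $\delta>1$, any map has error $O(\epsilon)$, so assume $\delta\le1$. Let $J\le L$ be the largest integers with $t_J^{1+\kappa}\ge\delta$ and $t_L^s\ge\delta$. Let $k_{\max}$ be a power of two comparable to a large constant times $\log(2/t_L)$.

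Give each phone an independent tag, uniform on $[0,1]$. A *$k$-sample* of a region $W$ consists of the reports of the phones in $W$ whose tag is below $k/(M\theta^2|W|)$. Reports already received are reused. The sample *supports* $\sigma\in\{\pm1\}$ if

$$\sigma\cdot\frac\theta k\sum_uY_u\ge1-v_0 .$$

For $j=0,\dots,L$, the cloud labels each dyadic cell of side $t_j$ with $+1$, $-1$ or $*$. Windows are defined as before. Edge cells, including the root, get $*$. The other cells are labeled by rules (i) and (ii).

- (i) *Full Test*: if the parent has label $*$, take a $k_{\max}$-sample of the window. Use the sign it supports, or $*$ if it supports neither.
- (ii) *Quick Check*: if the parent has label $\sigma=\pm1$ and $j\le J$, take samples of sizes $k_j,2k_j,4k_j,\dots$, where $k_j=\min(2^{J-j},k_{\max})$. Stop with label $\sigma$ as soon as a sample supports $\sigma$. On reaching size $k_{\max}$, apply the full test. If $j>J$, keep $\sigma$ without sampling.
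- (iii) *Output*: at level $L$, output the label of each signed cell. On cells labeled $*$, apply the rule of Section III-C to a sample of size $t_L^{1-s}$.

**Proposition 4.** *Let $p=2$ and $0<\kappa\le1$.*

- *(a) For every field in $\mathcal F$, this method respects the budget and has $P_e\le C\epsilon$.*
- *(b) Under (A) or (B), every directed scheme has $P_e\ge c\,\epsilon$ on some field in $\mathcal F$.*

The two terms have different causes. The first is the area of islands too small to be found within the budget. The second is the error that remains when every phone reports.

### B. Tradeoff between Sensing Accuracy and Channel Coverage

Let a phone have $C_u$ signal samples in total, and let the signal-to-noise ratio be $\gamma$. Use the approximations (1)–(2) of [1] for the energy detector, with unit noise power and the threshold that makes $P_m=P_f$. They give

$$\theta=1-2Q(y),\qquad y=\sqrt{K_*/K},\qquad K_*=\frac{\gamma^2C_u}{(1+\sqrt{1+2\gamma})^2},$$

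where $Q$ is the Gaussian tail function.

Hence $K\theta^2=K_*\big((1-2Q(y))/y\big)^2$. The function $1-2Q$ is concave on $[0,\infty)$ and vanishes at 0. So $K\theta^2$ increases with $K$ and is comparable to $\min(K,K_*)$. For $\kappa=1$ and $m\ge2$, under (A) or (B), Proposition 3 gives the minimax error under random sensing:

$$\inf_{\hat X}\sup_{\mathcal F}P_e\asymp\left(\frac{N}{M\min(K,K_*)}\right)^{3/5}.$$

Sensing more than $K_*$ channels can therefore help or hurt by at most a constant factor. For the parameters of [1], $\gamma=-15$ dB and $C_u=70000$, we get $K_*\approx17$. This is close to the best values, 20 to 25, found there numerically.

## V. RELATED WORK

*Field and boundary estimation*: The rate $m^{-1/p}$, up to logarithms, is known for piecewise smooth planar sensor fields [4] and for bounded functions of bounded variation [5]. Thresholded linear predictors for binary fields appear in [2], [10]. The exponent $s/(s+p-1)$ is classical for sets assumed to have boundaries of smoothness $s$ [6], [7]. Our estimator is a form of wedgelet fitting [11], and its local analysis follows the usual argument for bounded label noise [12]. Coarse-to-fine sensing was developed in [13], [14], where the gains rely on geometric assumptions about the boundary. What is new here is that the two-point function alone implies the faster rates, and that they are optimal among fields sharing that function.

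*Two-point functions of random sets*: The slope of $g$ at zero measures perimeter [3], and for smooth surfaces the cubic term measures curvature [15]. The question of which functions $g$ can occur is studied in [16]. Our constructions use three known tools: turning bands [17], truncated Gaussian fields, including the one with exponential indicator correlation [18], and mixtures of ball covariograms [19].

*Monotone sets*: Cheeger and Kleiner [8] used equality in the triangle inequality to show that the cuts of an $L^1$ metric are half-spaces. Cheeger, Kleiner and Naor [9] proved a polynomial stability version in the harder setting of the Heisenberg group, with a non-optimized exponent. Cinti, Serra and Valdinoci [20] derive Euclidean flatness from bounds on one-sided boundary crossings in every direction. Proposition 2 needs only one averaged three-point statistic and applies to all measurable sets.

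## VI. CONCLUSION

For a binary field, pairwise correlation carries geometric information that voting cannot use. Under (A) or (B), the second term in the expansion of $f$ determines the minimax error rate, and local boundary fitting attains it.

The results have several limits. The constants are not explicit, and sensing errors are assumed independent and symmetric. For correlations other than the exponential, the lower bounds match $f$ only at short range, using mixtures that depend on $m$. Directed sensing is settled only for $p=2$ and $\kappa\le1$.

## VII. APPENDIX

### A. Proof of Proposition 1

We first construct hard fields with the prescribed correlation. The *disagreement function* of an isotropic field is the probability that two points at distance $d$ have different states. For such a function $g$, write $\phi_g(d)=(d\,g(d))'$.

**Lemma 1.** *Let $p\in\{2,3\}$. There is $r_f>0$ with the following property. Let $X_1$ have disagreement function $g_1$. Suppose that on $[0,r_f]$ the function $\phi_{g_1}$ is $A$-Lipschitz, $\phi_{g_1}(0)=0$, and $\phi_{g_1}'(d)+Ad^\kappa$ is nondecreasing. Then $\mathcal F(f,r_f)$ contains a mixture in which $X_1$ has weight at least $c(f,A)>0$.*

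*Proof.* As $d\to0$, we have $\phi_g'\to2a_1$ and $\phi_g''\sim-a_2\kappa(1+\kappa)(2+\kappa)d^{\kappa-1}$. Choose $r=r_f\le1/(8a_1)$ so that, on $(0,r]$, $a_1\le\phi_g'\le3a_1$ and $\phi_g'+a_2d^\kappa$ is nonincreasing. These conditions do not depend on the unit of length.

Put $\alpha=\min(1/2,a_1/A,a_2/A)$ and $\phi=\phi_g-\alpha\phi_{g_1}$. Then $\phi$ is concave, $\phi(0)=0$ and $0\le\phi'\le4a_1$. Hence

$$\phi(d)=\int_{(0,r]}\min(d,w)\,\nu(dw)\qquad(0\le d\le r)$$

for a positive measure $\nu$ of mass at most $4a_1$.

Let $S_w$ be the $2r$-periodic function that equals $-1$ on one interval of length $w$ per period and $+1$ elsewhere, with a uniform random phase. Its values at lag $d\le r$ differ with probability $\min(d,w)/r$. Let $\omega$ be uniform on the unit sphere of $\mathbb R^3\supset\mathbb R^p$. Since $|\omega\cdot x|$ is uniform on $[0,|x|]$, the striped field $S_w(\omega\cdot x)$ has disagreement function $(rd)^{-1}\int_0^d\min(y,w)\,dy$ for $d\le r$.

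Mix $X_1$ with weight $\alpha$ and the striped fields with weights $r\nu(dw)$, whose total is at most $1/2$. Give the remaining weight to a constant field. For $d\le r$ the mixture has disagreement function $\alpha g_1(d)+d^{-1}\int_0^d\phi=g(d)$. Finally, multiply by an independent fair sign. This leaves $X_1$ with weight at least $\alpha/2$. ∎

For $0<h\le1$, a *two-scale field* is

$$G(x)=G_0(x)+h^sG_1(x/h)+G_2(x),$$

where $G_0,G_1,G_2$ are independent centered stationary Gaussian fields. The first two have covariance $e^{-d^2/2}$, and the variance of $G_2$ is at most a constant independent of $h$. We use Sheppard's formula: centered jointly Gaussian variables with correlation $\rho$ have different signs with probability $(\arccos\rho)/\pi$.

**Lemma 2.** *Under (A) or (B), for each $h\in(0,1]$, the class $\mathcal F$ contains a mixture in which the sign of a two-scale field has weight at least $c$. Under (B) the weight is 1, and the law of this sign field does not depend on $h$.*

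*Proof under (A).* Take $G_2=0$. Since $2s=2+\kappa$, the correlation of $G$ is $1-d^2V(d)>0$, where

$$V(d)=\frac{U(d)+h^\kappa U(d/h)}{1+h^{2s}},\qquad U(d)=\frac{1-e^{-d^2/2}}{d^2}.$$

For $j=1,2,3$ and all $d>0$, we have $|d^jU^{(j)}(d)|\le C\min(d^2,1)\le Cd^\kappa$. Thus $|d^jV^{(j)}(d)|\le Cd^\kappa$, uniformly in $h$. Also $c\le V\le1$ on $(0,r_f]$.

By Sheppard's formula, $g_1(d)=d\,F(d)$ with

$$F(d)=\Psi(d^2,V(d)),\qquad \Psi(y,z)=\frac{2\arcsin\sqrt{yz/2}}{\pi\sqrt y}.$$

The function $\Psi$ is smooth on $\{y\ge0,\ z>0,\ yz<2\}$, and $(d^2,V(d))$ stays in a fixed compact subset of this region. The chain rule gives $|F|\le C$ and $|d^jF^{(j)}|\le Cd^\kappa$ for $j=1,2,3$. Since $\phi_{g_1}=(d^2F)'$, we get $|\phi_{g_1}'|\le C$ and $|\phi_{g_1}''|\le Cd^{\kappa-1}$. Lemma 1 applies with $A$ independent of $h$.

*Proof under (B).* Measure distance in units of $d_0$; this changes only constants. For later use we include a parameter $\eta\ge0$. Put

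$$F_\eta(z)=\sin\Big(\frac\pi2ze^{\eta(1-z)}\Big)=\sum_{j\ge1}c_jz^j .$$

The Fourier transform of $F_\eta(e^{-|x|})$ at frequency $\zeta$ is a positive multiple of $\sum_jjc_j\psi_j$, where $\psi_j=(j^2+|\zeta|^2)^{-(p+1)/2}$. Because $\sum_jjc_j=F_\eta'(1)=0$,

$$\sum_jjc_j\psi_j=(\psi_1-\psi_3)\sum_{j\ge2}(-jc_j)R_j,\qquad R_j=\frac{\psi_1-\psi_j}{\psi_1-\psi_3}.$$

Since $\psi_j$ is a decreasing convex function of $j^2$, we have $0\le R_j\le\max(1,(j^2-1)/8)$. Also $R_3=1$. For $\eta=0$ the last sum is therefore at least

$$\frac\pi2\left[\frac{(\pi/2)^2}{2!}-\sum_{i=2,4,6,\dots}\frac{i(i+1)}2\,\frac{(\pi/2)^{2i}}{(2i)!}\right]>\frac12 .$$

As $\eta\to0$, $F_\eta\to F_0$ uniformly on $|z|\le2$. Cauchy's estimates then give $\sum_jj^3|c_j(\eta)-c_j(0)|\to0$. Hence, for all small $\eta\ge0$,

$$F_\eta(e^{-d})\text{ is a covariance with spectral density at least }c(1+|\zeta|^2)^{-(p+3)/2}.\tag{4}$$

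Let $G_*$ be Gaussian with covariance $F_0(e^{-d})$. By Sheppard's formula, $\operatorname{sign}G_*$ has correlation $e^{-d}$ and lies in $\mathcal F$.

Here $s=3/2$, and $G_0(x)+h^{s}G_1(x/h)$ has spectral density proportional to

$$e^{-|\zeta|^2/2}+h^{p+3}e^{-h^2|\zeta|^2/2}\le C(1+|\zeta|^2)^{-(p+3)/2}.$$

By (4), a fixed multiple of $G_*$ has a larger spectral density for every $h$. Let $G_2$ have the difference as its spectral density. ∎

**Lemma 3.** *Let $X=\operatorname{sign}G$ for a two-scale field, and fix $x_0\in\Omega$. There is a random pair of fields $X_+,X_-$ such that $X$ is one of them, chosen by an independent fair coin. There is also an event $\mathcal E$, independent of the coin, on which $X_\pm(x_0)=\pm1$. Moreover $P(\mathcal E)\ge ch^s$, and $q(x)=P(X_+(x)\ne X_-(x)\mid\mathcal E)$ satisfies*

$$\int_\Omega q\le Ch^{s+p-1},\qquad\int_\Omega q^2\le Ch^{2s+p-2}\log(e/h).$$

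*Proof.* Put $\xi=G_1(x_0/h)$, $\chi(x)=h^se^{-|x-x_0|^2/(2h^2)}$ and $\Gamma=G-\xi\chi$. Then $\Gamma$ is independent of $\xi$. Take $X_\pm=\operatorname{sign}(\Gamma\pm|\xi|\chi)$, use $\operatorname{sign}\xi$ as the coin, and let

$$\mathcal E=\{|\Gamma(x_0)|<h^s,\ 1\le|\xi|\le2\}.$$

The variable $\Gamma(x_0)=G_0(x_0)+G_2(x_0)$ has variance between 1 and $C$. So $P(\mathcal E)\ge ch^s$.

Condition on $G_1$, $G_2$ and $G_0(x_0)$, which determine $\mathcal E$. Then $\Gamma(x)$ is Gaussian with variance $1-e^{-|x-x_0|^2}\ge c|x-x_0|^2$. On $\mathcal E$, disagreement at $x$ requires $|\Gamma(x)|\le2\chi(x)$. Thus

$$q(x)\le\min\big(1,\ C\chi(x)/|x-x_0|\big).$$

Integration in polar coordinates gives both bounds. For the second bound when $p=2$, split the integral at radius $h^s$. ∎

*Proof of Proposition 1.* By Lemma 2, it suffices to bound the error at each $x_0$ when $X=\operatorname{sign}G$. Let $\|w\|$ be the Euclidean norm of the weights other than $w_0$.

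Given the field, the positions and the sensing pattern, the vote equals its mean plus a centered sum $Z$ of independent terms. We have $\mathbb EZ^2=(1-\theta^2)\|w\|^2$ and $\mathbb EZ^4\le48\|w\|^4$. Hölder's inequality gives $\mathbb EZ_+=\mathbb EZ_-\ge c\|w\|$. If $\|w\|>0$, the Paley–Zygmund inequality gives $c_1=c_1(\theta_0)\in(0,1)$ with

$$P(Z>c_1\|w\|)\ge c_1,\qquad P(Z<-c_1\|w\|)\ge c_1 .$$

The means under $X_+$ and $X_-$ differ by at most $T\|w\|$, where

$$T=\frac{2\theta}{\|w\|}\sum_u|w_u|\,\mathbf 1\big(X_+(x_u)\ne X_-(x_u)\big).$$

Set $T=0$ if $\|w\|=0$. The weights and positions are independent of the fields. So Cauchy–Schwarz and Jensen's inequality give

$$\mathbb E[T\mid\mathcal E]\le2\theta\,\mathbb E\Big(\sum_uq(x_u)^2\Big)^{1/2}\le2\Big(m\int q^2\Big)^{1/2}.$$

Take $h=c(m\log m)^{-1/(2s+p-2)}$ with $c$ small. By Lemma 3 and Markov's inequality, $P(T\le c_1\mid\mathcal E)\ge1/2$.

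Suppose $\mathcal E$ holds and $T\le c_1$. Then either the mean under $X_+$ is at most $c_1\|w\|$, or the mean under $X_-$ is positive. So for one value of the coin the vote is wrong with probability at least $c_1$. This is also true when $\|w\|=0$, since the output is then the same under both fields. Hence the error at $x_0$ is at least $c_1P(\mathcal E)/4\ge ch^s$. ∎

### B. Proof of Proposition 2

We first prove a qualitative statement that is uniform over convex bodies. Applying it to a thin slab then gives the sharp exponent.

**Lemma 4.** *For each $\eta>0$ there is $\delta_p(\eta)>0$ such that $\tau(W)\le\delta_p(\eta)$ implies $\beta(W)\le\eta$, for every convex body $W\subset\mathbb R^p$ and every measurable $X$.*

*Proof.* Both quantities are affine invariant. By John's theorem [21], we may assume that $W$ lies in the unit ball $B$ and contains $B/p$. Uniform probability on $W$ and Lebesgue measure are then comparable.

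Call a set depending on $(W,X)$ *negligible* if its Lebesgue measure tends to 0 with $\tau(W)$, uniformly in $(W,X)$. Suppose a fixed map pushes a finite Lebesgue measure forward to an absolutely continuous measure. Then preimages of negligible sets under that map are negligible.

*Step 1.* A *$j$-violation* consists of points $y_1,\dots,y_j\in W$ with a common state and convex weights $\lambda_1,\dots,\lambda_j$ such that $\sum_i\lambda_iy_i$ has the other state. We show that $j$-violations are negligible for each fixed $j$. There are none for $j=1$, and for $j=2$ this is the definition of $\tau$.

For $j>2$, write $\sum_i\lambda_iy_i=(1-\lambda_j)z+\lambda_jy_j$, where $z$ is a convex combination of the first $j-1$ points. Either those points with their renormalized weights form a $(j-1)$-violation, or $(z,y_j,\lambda_j)$ is a 2-violation. For uniform points of $B$ and uniform weights, both of these tuples have absolutely continuous laws. The claim follows by induction.

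*Step 2.* We show that the $(p+2)$-tuples in $W$ whose two states cannot be strictly separated by a hyperplane are negligible.

Almost every tuple has a unique affine dependence up to scale, with all coefficients nonzero. It determines a partition $(I,I')$ and a point

$$z=\sum_{i\in I}\lambda_iy_i=\sum_{i\in I'}\lambda_i'y_i$$

with positive convex weights. If the convex hulls of the two states meet, this partition is the partition by state. Then $z$ disagrees with one part, say $I$, so $((y_i)_{i\in I},\lambda)$ is a violation.

It remains to check that, for fixed $I$, the map from the tuple to $((y_i)_{i\in I},\lambda)$ has an absolutely continuous image measure. Fix $l\in I'$. The point $y_l$ is a smooth function of $((y_i)_{i\ne l},\lambda,\lambda')$. These parameters have dimension $p(p+1)+p=p(p+2)$, the same as the tuple. Smooth maps between spaces of equal dimension send null sets to null sets. So the preimage of a null set of values $((y_i)_{i\in I},\lambda)$ is null, as required.

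*Step 3.* Kirchberger's theorem [21] states that two finite sets in $\mathbb R^p$ are strictly separable if every $p+2$ points of their union are. By Step 2, for fixed $n\ge p+2$, the probability that $n$ uniform points of $W$ are separable tends to 1 as $\tau(W)\to0$, uniformly in $(W,X)$.

Half-spaces have finite VC dimension. By [22], there is $n=n(\eta,p)$ such that, with probability at least $1/2$, every half-space agreeing with $X$ on $n$ uniform points differs from $X$ on a fraction at most $\eta$ of $W$. For small $\tau(W)$ the two events intersect, so $\beta(W)\le\eta$. ∎

Now let $B$ be the unit ball and let $\mu$ be volume divided by $|B|$.

*Proof of (a).* Let $z\in B'$ be a minority point and let $\lambda\in[1/2,2/3]$. For $|y-z|\le1/4$, put $y'=z+\frac{1-\lambda}\lambda(z-y)$. Then $y,y'\in B$ and $z=(1-\lambda)y+\lambda y'$.

The available points $y$ have measure $4^{-p}$. Those for which $y$ or $y'$ is a minority point have measure at most $(1+2^p)v_0\le4^{-p}/2$, for small $v_0$. Every other choice gives an alternating triple. For fixed $y$ and $\lambda$, we have $dy'=\lambda^{-p}dz\ge dz$. Therefore

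$$\tau(B)\ge\tfrac1{12}\,4^{-p}\,\mu(\text{minority points in }B').\qquad∎$$

*Proof of (b).* Write $\beta=\beta(B)$ and assume $\beta>0$. If $\beta$ exceeds a constant, Lemma 4 bounds $\tau(B)$ from below and we are done. So assume that $\beta$ is small in terms of $p$ and $v_0$.

By compactness there is a best half-space $H$. Put $A=\{X\ne H\}$, so $\mu(A)=\beta$. Both sides of $H$ have measure at least $v_0/2$. Write $H=\operatorname{sign}\ell$ with $|\nabla\ell|=1$, and define subsets of $B$ by

$$T_\pm=\{0<\pm\ell<w\},\qquad S=\{|\ell|\le2w\}.$$

For small $w$, all three have measure comparable to $w$. Choose $w$ to be a constant multiple of $\beta$ such that

$$\mu(T_\pm)\ge4^{p+1}\beta,\qquad\mu(S)\le C_1\beta,$$

with $C_1=C_1(p,v_0)$. Put $\delta_1=\min\{1/4,\ \delta_p(1/(4C_1))\}$. We suppose that $\tau(B)\le\delta_1\beta^2$ and construct a better half-space.

*Few errors lie outside $S$.* Let $y\in A$ with $\ell(y)>2w$, so $X(y)=-1$. For $y'\in T_-$ and $\lambda\in[1/4,1/2]$, the point $z=(1-\lambda)y+\lambda y'$ has $\ell(z)>0$.

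For fixed $y$ and $\lambda$, the points $y'$ with $y'\in A$ or $z\in A$ have measure at most $(1+4^p)\beta$. The rest of $T_-$ has measure at least $4\beta$, and there $X(y')=-1$ and $X(z)=+1$. The case $\ell(y)<-2w$ is symmetric. Hence $\tau(B)\ge\beta\,\mu(A\setminus S)$, which gives $\mu(A\setminus S)\le\beta/4$.

*A better fit exists inside $S$.* The slab $S$ is convex, and

$$\tau(S)\le\tau(B)/\mu(S)^2\le\delta_1 .$$

By Lemma 4 there is a half-space $H'$ with $\mu(\{X\ne H'\}\cap S)\le\beta/4$. In particular, $H$ and $H'$ differ on a subset of $S$ of measure at most $2\beta$.

*The two half-spaces agree outside $S$.* Suppose $y\in B$ has $\ell(y)>2w$ and $H'(y)=-1$. Put $\lambda=1-w/\ell(y)\in(1/2,1)$. The map $y'\mapsto(1-\lambda)y+\lambda y'$ sends $T_-$ into $T_+$. By convexity it sends $\{H'=-1\}$ into itself. So $H'=-1$ on a subset of $T_+$ of measure at least $2^{-p}(4^{p+1}-2)\beta>2\beta$, which is impossible. The other side is symmetric.

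These three facts give $\mu(X\ne H')\le\beta/2$, contradicting the definition of $\beta$. Therefore $\tau(B)>\delta_1\beta^2$. ∎

### C. Proof of Proposition 3

We use the $k$-samples of Section IV-A, in any dimension. Under random sensing, the reports from a region $W$ are distributed as an $m|W|$-sample.

**Lemma 5.** *Fix $X$ and a ball $B\subset\Omega$. Let $\hat H$ be fitted over $\mathcal H_k$ from a $k$-sample of $B$, with $k\ge1$. With $v=v(B)$ and $\tau=\tau(B)$,*

$$\mathbb E\,\mu\big(\{\hat H\ne X\}\cap B'\big)\le C\big[\tau+\mathbf 1(v>v_0)(\sqrt\tau+1/k)+e^{-ck}\big].$$

*Proof.* Write $D(H,H')=\mu(H\ne H')$. Let $H,H_0$ satisfy $r=D(H,H_0)\ge4D(H_0,X)$. Put $Z_u=Y_u(H-H_0)(x_u)/2$ if phone $u$ is sampled, and $Z_u=0$ otherwise. These variables are independent and bounded by 1, and

$$\sum_u\mathbb EZ_u=\frac k\theta\big[D(H_0,X)-D(H,X)\big]\le-\frac{kr}{2\theta},\qquad\sum_u\mathbb EZ_u^2=\frac{kr}{\theta^2}.$$

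Applying $e^x\le1+x+x^2$ to $x=\theta Z_u/4$ gives

$$P(H\text{ scores at least as high as }H_0)\le e^{-kr/16}.\tag{5}$$

Suppose $v\le v_0$, and let $H_0$ be the majority constant. By (5), $D(\hat H,H_0)<4v_0$ except with probability $Ck^pe^{-kv_0/4}\le Ce^{-ck}$. In that event $\hat H=H_0$ on $B'$, by the choice of $v_0$. Proposition 2(a) completes this case.

Suppose $v>v_0$, and let $H_0\in\mathcal H_k$ be closest to $X$. Then $e_0=D(H_0,X)\le\beta+C/k$. We show that $\mathbb ED(\hat H,X)\le C(e_0+1/k)$; Proposition 2(b) then completes the proof.

The bound is trivial if $e_0\ge v_0/2$. Otherwise both sides of $H_0$ have measure at least $v_0/2$, and

$$D(H,H_0)\ge c\big(|\omega-\omega_0|+|b-b_0|\big).$$

Indeed, for nearby parameters the two hyperplanes are separated by this order over a fixed portion of their cross-section with $B$. For the remaining parameters the bound follows from compactness.

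So, for $j\ge1$, at most $Cj^p$ members of $\mathcal H_k$ lie within distance $j/k$ of $H_0$. By (5),

$$\mathbb ED(\hat H,H_0)\le4e_0+\sum_{j\ge1}Cj^p\,\frac jk\,e^{-(j-1)/16}\le4e_0+\frac Ck .\qquad∎$$

*Proof of (a).* Each cell lies in the inner ball $B'$ of its window and has comparable volume. By Lemma 5, (2) and (3), the expected error fraction in a non-edge cell is at most $C(t^s+t/k+e^{-ck})$.

Inequality (5) holds for any region in place of $B$. Applied to the two constants on an edge cell, it shows that majority voting selects the majority state with probability at least $1-e^{-ck}$ whenever $v\le1/4$. By (2), the expected error fraction in an edge cell is at most $Ct+e^{-ck}$.

Edge cells cover volume $O(t)$, and $t^2\le t^s$. Therefore

$$P_e\le C\big(t^s+t/k+e^{-ck}\big).\tag{6}$$

Our choice of $t$ gives $k\asymp mt^p\asymp t^{1-s}$. Since $s>1$, the right side of (6) is $O(t^s)$. ∎

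**Lemma 6.** *Fix two fields $X,X'$ and a sensing scheme. Let $n$ be the expected number of reports, under $X$, from points where the fields differ. The two laws of the data are at total variation distance at most $2\theta\sqrt n$.*

*Proof.* If $\theta\le1/2$, the chain rule gives Kullback–Leibler divergence $n\theta\log\frac{1+\theta}{1-\theta}\le3n\theta^2$. Apply Pinsker's inequality. If $\theta>1/2$, couple the two runs until the first such report. The distance is at most $\min(1,n)\le2\theta\sqrt n$. ∎

*Proof of (b).* Use Lemmas 2 and 3. By Lemma 6 and Jensen's inequality, the expected total variation distance between the data under $X_+$ and $X_-$, given $\mathcal E$, is at most

$$2\Big(m\int q\Big)^{1/2}\le C\sqrt{mh^{s+p-1}} .$$

This is at most $1/2$ for $h=cm^{-1/(s+p-1)}$ with $c$ small. On $\mathcal E$, predicting $X(x_0)$ means guessing the coin. So every rule errs at $x_0$ with probability at least $P(\mathcal E)/4\ge ch^s$. Average over $x_0$ and multiply by the mixture weight. ∎

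### D. Proof of Proposition 4

*Proof of (a).* Call a $k$-sample of a window *bad* if $\frac\theta k\sum_uY_u$ differs from the mean of $X$ on the window by more than $v_0/2$. The exponential bound used for (5) gives

$$P(\text{bad}\mid X)\le2e^{-kv_0^2/16}.$$

Choose $k_{\max}$ so that this probability, and each term $e^{-ck_{\max}}$ below, is at most $t_L^3$.

A sample that is not bad has two properties. It supports $\sigma$ if $-\sigma$ occupies a fraction at most $v_0/4$ of the window. It does not support $\sigma$ if that fraction exceeds $v_0$.

We regard all samples as defined whether or not they are requested. The argument needs no independence between them. The window of a child lies in the inner ball $B'$ of its parent's window and has one quarter of the area of that window.

*Error.* Call a label $\sigma=\pm1$ *wrong* if $-\sigma$ occupies a fraction greater than $v_0$ of the window. Suppose a level-$j$ label is wrong, its parent's label is not wrong, and its $k_{\max}$-sample is not bad. Then the label was taken over from the parent.

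Proposition 2(a) now forces $\tau\ge c$ on the parent's window. By (2), this event on $X$ has probability at most $Ct_j^{1+\kappa}$. If $j\le J$, one of the cell's samples of size at least $k_j$ must also be bad. Given $X$, this has probability at most $Ce^{-ck_j}$.

Summing over ancestors, any given cell has a wrong label with probability at most

$$Lt_L^3+C\sum_{j\le J}t_j^{1+\kappa}e^{-ck_j}+C\sum_{j>J}t_j^{1+\kappa}\le C\delta .\tag{7}$$

At level $L$, signed labels that are not wrong contribute error at most $Ct_L^{1+\kappa}$, by Proposition 2(a) and (2). The error on cells labeled $*$ is at most the error of applying the final fit to all cells. By (6) this is $O(t_L^s)$. Thus $P_e\le C\delta$.

*Budget.* A non-edge cell gets label $*$ only if its window has $v>v_0/4$ or its $k_{\max}$-sample is bad. At level $j$ this has probability $O(t_j)$. There are $O(1/t_j)$ edge cells. So the expected number of level-$j$ cells labeled $*$ is $O(1/t_j)$.

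A quick check continues beyond size $k$ only if that sample is bad or $-\sigma$ occupies a fraction greater than $v_0/4$ of the window. In the second case, the parent's label is wrong or the parent's window has $v>v_0/16$. By (2) and (7), this has probability $O(t_j)$, since $\delta\le t_j$ for $j\le J$. So the expected total size of a quick check is $O(k_j+t_jk_{\max})$.

The expected total size of all requested samples is therefore at most

$$C\Big(\sum_{j\le J}4^j2^{J-j}+\frac{k_{\max}}{t_L}+\frac{t_L^{1-s}}{t_L}\Big)\le C\big(t_J^{-2}+t_L^{-s}\big)\le\frac{Cm}{C_0}.\tag{8}$$

The last step uses $\kappa\le1$, and $C$ does not depend on $C_0$.

The number $Z$ of reports in a $k$-sample is binomial with mean $k/\theta^2$. For the event $\mathcal A$ that the sample is requested, a Chernoff bound gives

$$\mathbb E[Z\mathbf 1_{\mathcal A}]\le\frac k{\theta^2}\big(2P(\mathcal A)+Ce^{-ck}\big).$$

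The terms $ke^{-ck}$, summed over all possible samples, total $O(t_J^{-2})$. By (8), the expected number of reports is at most $m/\theta^2=MK/N$ when $C_0$ is large.

Finally, every sample has $k/|W|\le Ct_L^{-s-1}\le CM\theta^2/C_0$. So all tag thresholds are at most 1, and the scheme is well defined. ∎

*Proof of (b).* No scheme can outperform the best rule that sees all $M$ reports. Proposition 3(b) with $K=N$ gives the lower bound $c(M\theta^2)^{-s/(s+1)}$.

For the other term we use fields whose sign is flipped once for each ball of an independent stationary Poisson process of balls in $\mathbb R^3\supset\Omega$. For small $t$, let $\vartheta$ be the mean number of balls of diameter at most $t$ that cover a given point. We first construct such a field with $\vartheta\asymp t^{1+\kappa}$ that has constant weight in a member of $\mathcal F$.

Put $\Lambda(y)=(3y-y^3)/2$ for $y\le1$ and $\Lambda(y)=1$ for $y>1$. A ball of diameter $t$ has a fraction $\Lambda(d/t)$ of its volume outside its translate by distance $d$.

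*Under (A),* start from a constant field and use only balls of diameter $t$, with $\vartheta=t^{1+\kappa}$. Then

$$g_1(d)=\tfrac12\big(1-e^{-4\vartheta\Lambda(d/t)}\big).$$

For $d<t$ and $j=1,2,3$ we have $|g_1^{(j)}|\le C\vartheta t^{-j}$. So $|\phi_{g_1}'|\le C$ and $|\phi_{g_1}''|\le Ct^{\kappa-1}\le Cd^{\kappa-1}$. At $d=t$, the function $\phi_{g_1}$ is continuous and its derivative jumps upward to 0, where it stays. Lemma 1 applies uniformly in $t$.

*Under (B),* work in units of $d_0$ and put $w(y)=y(1+y)e^{-y}/3$. This is a probability density on $(0,\infty)$, and

$$\int_0^\infty\big(1-\Lambda(d/y)\big)w(y)\,dy=e^{-d}.$$

Indeed, both sides have second derivative $e^{-d}$ and vanish at infinity.

Fix $\eta\in(0,1)$ for which (4) holds. Let the mean number of balls with diameter in $dy$ covering a point be $\frac\eta4w(y)\,dy$. The resulting flips have two-point product moment $\exp(-\eta(1-e^{-d}))$. Apply them to the sign of an independent Gaussian field with covariance $F_\eta(e^{-d})$. That sign field has correlation $e^{-d}\exp(\eta(1-e^{-d}))$. The product has correlation exactly $e^{-d}$, so it lies in $\mathcal F$, and $\vartheta\asymp t^2$.

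*The lower bound.* In both cases the constructed field has constant weight. So on this field the scheme requests at most $CMK/N$ reports in expectation. Take $t$ small enough that $\vartheta\le1$.

Fix $x_0$. Let $X^\circ$ be the field obtained by deleting the balls of diameter at most $t$ that cover $x_0$. These balls are independent of $X^\circ$. With probability $e^{-\vartheta}$ there are none. With probability $\vartheta e^{-\vartheta}$ there is exactly one, and then $X$ differs from $X^\circ$ at $x_0$ and only within distance $t$ of $x_0$.

Let $n(x_0)$ be the expected number of reports from within distance $t$ of $x_0$ when the field is $X^\circ$. By Lemma 6 and Jensen's inequality, the error at $x_0$ is at least

$$\vartheta e^{-\vartheta}\big(1-2\theta\sqrt{n(x_0)}\big).$$

The law of $X^\circ$ is that of $X$ conditioned on an event of probability at least $1/e$. Each report is within distance $t$ of a set of points $x_0$ of area at most $\pi t^2$. Hence $\int_\Omega n(x_0)\,dx_0\le Ct^2MK/N$. Averaging over $x_0$ gives

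$$P_e\ge c\,\vartheta\big(1-Ct\sqrt m\big).$$

Taking $t=cm^{-1/2}$ with $c$ small yields $P_e\ge cm^{-(1+\kappa)/2}$. The larger of the two lower bounds is at least a constant times $\epsilon$. ∎
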